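# Generalized Maximum Flows over Time with Proportional Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized flow over time, crossing an arc both takes time and changes the amount of flow. Groß and Skutella showed that, if all arcs lose flow at the same rate per time unit, a maximum flow over time can be assembled from successive shortest path computations in the static network. Their proof simulates Onaga's algorithm in the time-expanded network.

We give a short, self-contained proof of this theorem. Feasibility follows from a telescoping sum, and optimality from an explicit formula for node prices. The argument uses no time-expanded network, no decomposition of generalized flows, and none of Onaga's results. For a positive loss rate, we also recover their FPTAS (the rate being fixed) and the uniqueness of the arrival pattern among maximum flows without holdover.

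## 1 Introduction

Goods that leak or decay lose a fixed fraction of their volume in every time step of their journey. In a network carrying such goods, the fastest routes are also the least wasteful ones. Groß and Skutella [7] turned this observation into an algorithm that works on the static network alone, and its optimality is the central result of their paper. The purpose of this note is to derive that result directly from the triangle inequality for shortest path distances.

*Model and Problem.* Let $G=(V,E)$ be a directed graph with $m$ arcs, where loops and parallel arcs are allowed. It has a source $s$ that no arc enters and a sink $t\neq s$ that no arc leaves. All other nodes are *intermediate*. Each arc $e$ has a capacity $u_e\in\mathbb R_{\ge0}$, a transit time $\tau_e\in\mathbb N_0$, and a gain factor $\gamma_e$. Throughout, losses are *proportional*:
$$\gamma_e=q^{\tau_e}\quad\text{for all } e\in E,\qquad\text{where } q=2^c \text{ and } c\le 0 .$$

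Fix a time horizon $T\in\mathbb N$. For $e\in E$ and $\theta\in\mathbb Z$, let $g_{e,\theta}\in[0,u_e]$ be the amount entering $e$ at time $\theta$, with $g_{e,\theta}=0$ unless $0\le\theta<T-\tau_e$. Writing $\delta^-(v)$ and $\delta^+(v)$ for the arcs into and out of $v$, the *net inflow* and the *stock* at $v$ are
$$b_g(v,\theta):=\sum_{e\in\delta^-(v)}\gamma_e\,g_{e,\theta-\tau_e}-\sum_{e\in\delta^+(v)}g_{e,\theta},\qquad h_g(v,\theta):=\sum_{\xi\le\theta}b_g(v,\xi).$$
We call $g$ a *generalized flow over time* if the stock at each intermediate node is always nonnegative and is zero at time $T-1$. Waiting is thus allowed and causes no loss. If these stocks are always zero, $g$ is *without holdover*. The *arrival pattern* of $g$ is $h_g(t,\cdot)$. The problem is to maximize the *value* $|g|:=h_g(t,T-1)$.

*Previous Work.* For $q=1$, Ford and Fulkerson [2] solved the problem by repeating a static flow over time, and they certified optimality by a cut built from static node potentials. Minieka [8] and Wilkinson [13] obtained earliest arrival flows by repeating successive shortest paths. Such flows are feasible because distance labels are monotone; see Skutella's survey [11].

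For static generalized flows, Onaga [9, 10] proved that augmenting along highest-gain paths leads to an optimum. Truemper [12] replaced the single paths by ordinary maximum flows in a rescaled network. In this area it is standard to value a node by its highest gain to the sink; see, e.g., Goldberg, Plotkin, and Tardos [4].

Groß and Skutella [7] combined the two models. To prove their theorem, they embed shifted copies of each static residual network into the time-expanded network. They prune the time-expanded residual network, using the decomposition theorem of Gondran and Minoux [5], and show by induction that the two resulting networks agree after every iteration. Onaga's results then give optimality.

Recently, Chen et al. [1] proved that the problem with general losses is NP-hard under binary encoding. They also showed that holdover is never needed for arbitrary gains, in networks without cycles of transit time zero. They report further work on the model in Groß's thesis [6], which we have not seen. We know of no proof of the theorem on proportional losses other than the one just outlined.

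The closest work in method is that of Frascaria and Olver [3] on ordinary flows over time with scheduling costs. They too assign an iteration of the successive shortest path algorithm to each node and time, and they read off both the flow and dual potentials from that iteration. We follow this plan.

*Our Contribution.* In Section 3.1 we reprove the theorem of Groß and Skutella [7, Theorem 6] in full generality. The new ingredient is the price formula (4), which accounts for losses on arcs, lossless waiting, and the time horizon at once. With it, the computed flow can be compared term by term with any other flow. This comparison replaces the auxiliary networks, the induction over them, and the cited theory of generalized flows. Lemma 1 is standard, and Lemma 2 carries a known argument [3, 11] over to gain factors. We prove both so that nothing is left to references.

In Section 3.2 we deduce the FPTAS [7, Theorems 7 and 8] for fixed $c<0$. Our bound on the number of iterations needed for a given relative error does not depend on $T$. In Section 3.3 the same prices yield the uniqueness results for arrival patterns [7, Theorems 9 and 10], again for $c<0$.

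## 2 Preliminaries

A *static flow* $x$ assigns to each arc a value between zero and its capacity such that $\sum_{e\in\delta^-(v)}\gamma_ex(e)=\sum_{e\in\delta^+(v)}x(e)$ at every intermediate node $v$. Its value $|x|$ is its net inflow at $t$.

**Definition 1.** *The residual network $G_x$ of a static flow $x$ contains each arc $e=(v,w)\in E$ with $x(e)<u_e$, with capacity $u_e-x(e)$. If $x(e)>0$, it contains the reverse arc $\overleftarrow e=(w,v)$, with capacity $\gamma_ex(e)$, transit time $-\tau_e$, and gain $1/\gamma_e$.*

The reverse of $\overleftarrow e$ is $e$, and $\gamma_a=q^{\tau_a}$ holds for arcs $a$ of both kinds. We use transit times as lengths.

Suppose that $G_x$ has no negative cycle. Let $d(v)$ be the distance from $s$ to $v$ in $G_x$, let $r(v)$ be the remaining distance from $v$ to $t$, and put $L:=d(t)=r(s)$. A distance is $\infty$ if there is no path. Then $d(v)+r(v)\ge L$ for all $v$, and every arc $a=(v,w)$ of $G_x$ satisfies
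$$d(w)\le d(v)+\tau_a,\qquad r(v)\le\tau_a+r(w).\tag{1}$$

If $L<\infty$, the *highest-gain network* $G'_x$ consists of the arcs $a=(v,w)$ of $G_x$ with $d(v)+\tau_a+r(w)=L$. Since $d+r\ge L$, both inequalities in (1) are tight on these arcs. Hence the arcs of $G'_x$, and also their reverses, satisfy
$$d(w)=d(v)+\tau_a,\qquad d(v)+r(v)=d(w)+r(w)=L.\tag{2}$$
By the first equation, dividing flows and capacities on the arcs out of each node $v$ by $q^{d(v)}$ turns the static flows in $G'_x$ into ordinary flows. So one ordinary maximum flow computation finds a maximum static flow $x'$ in $G'_x$. *Augmenting* $x$ by $x'$ gives the static flow
$$x^+(e):=x(e)+x'(e)-x'(\overleftarrow e)/\gamma_e\qquad(e\in E)$$
of value $|x|+|x'|$, where $x'$ is zero outside $G'_x$.

**Lemma 1.** *The network $G_{x^+}$ has no negative cycle, and its distances satisfy $d^+\ge d$, $r^+\ge r$, and $L^+>L$.*

*Proof.* Every arc of $G_{x^+}$ that is not in $G_x$ is the reverse of an arc of $G'_x$ and so satisfies (2). Thus (1) holds on all of $G_{x^+}$ with the old labels $d$ and $r$. On a cycle through a new arc, $d$ is therefore finite, and summing (1) shows that the cycle is not negative. Summing (1) along paths gives $d^+\ge d$ and $r^+\ge r$.

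Suppose $G_{x^+}$ had an $s$-$t$-path of length $L$. Then (1) would be tight along it, so each of its arcs $a=(v,w)$ would satisfy $d(v)+\tau_a+r(w)=L$. As $a$ has positive capacity in $G_{x^+}$, either $a$ is an arc of $G'_x$ that $x'$ does not saturate, or $x'$ is positive on the reverse of $a$. The path would therefore augment $x'$ in $G'_x$, contradicting maximality. □

## 3 Proportional Losses

We first treat the exact algorithm, then its early termination, and finally arrival patterns.

### 3.1 Optimality of the Successive Shortest Path Algorithm

The algorithm computes static flows $x_0,x_1,\dots$. We write $G_i$, $G'_i$, $d_i$, $r_i$, $L_i$ for the objects that Section 2 associates with $x_i$.

**Algorithm 1** (Groß and Skutella [7]).

1. *Set $x_0:=0$ and $i:=0$.*
2. *While $L_i<T$: compute a maximum static flow $x'_i$ in $G'_i$, augment $x_i$ by $x'_i$ to obtain $x_{i+1}$, and increase $i$ by one.*
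3. *Set $k:=i$. Send each of the flows $x'_i$, $i<k$, from the source at times $0,\dots,T-L_i-1$. That is, for $e=(v,w)\in E$ and $\theta\in\mathbb Z$, put*
$$f_{e,\theta}:=\sum_{i<k:\ d_i(v)\le\theta<d_i(v)+T-L_i}\bigl(x_{i+1}(e)-x_i(e)\bigr).\tag{3}$$

Lengths in $G_0$ are nonnegative, so Lemma 1 applies in every iteration. All labels are therefore nonnegative and nondecreasing in $i$. The integers $L_0,\dots,L_{k-1}$ increase strictly, so $k\le T$.

*Remark.* We have corrected two misprints in [7]: the sign of the reverse-arc term in the augmentation, and the omission of the case $L_i=T-1$ from the repeated flow. One may also restrict $G'_i$ to the arcs on *simple* shortest $s$-$t$-paths. This does not change the value of the ordinary maximum flow problem, so every run of that variant is a run of Algorithm 1.

Call an index $i\in\{0,\dots,k\}$ *active* at $(v,\theta)\in V\times\mathbb Z$ if
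$$d_i(v)\le\theta<T-r_i(v).$$
These time intervals shrink as $i$ grows. The last one is empty, because $d_k(v)+r_k(v)\ge L_k\ge T$. Let $j(v,\theta)$ be the first inactive index. The active indices are then exactly those below $j(v,\theta)$.

The next lemma says that, seen from node $v$ at time $\theta$, the flow $f$ is just the static flow $x_{j(v,\theta)}$.

**Lemma 2.** *For all $e=(v,w)\in E$ and $\theta\in\mathbb Z$,*
$$f_{e,\theta}=x_{j(v,\theta)}(e)=x_{j(w,\theta+\tau_e)}(e).$$
*In particular, $f$ is a generalized flow over time without holdover.*

*Proof.* If $x_{i+1}(e)\ne x_i(e)$, then $e$ satisfies (2) in iteration $i$. For such $i$, the summation condition in (3) is equivalent to $i$ being active at $(v,\theta)$, and also to $i$ being active at $(w,\theta+\tau_e)$. With either condition the sum telescopes, which gives the two formulas.

Consequently $0\le f_{e,\theta}\le u_e$. No index is active at a time outside $\{0,\dots,T-1\}$, so $f_{e,\theta}=0$ unless $0\le\theta<T-\tau_e$. Finally, $b_f(v,\theta)$ equals the net inflow of $x_{j(v,\theta)}$ at $v$, which is zero if $v$ is intermediate. □

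We now define the *price* of one unit of flow at node $v$ and time $\theta$ by
$$y(v,\theta):=\max\bigl\{\,q^{r_i(v)}\ \big|\ 0\le i\le k,\ \ \theta<d_i(v),\ \ \theta<T-r_i(v)\,\bigr\},\tag{4}$$
where $\max\emptyset:=0$. The conditions say that, in $G_i$, the source cannot supply such a unit by time $\theta$, but the unit can still reach the sink in time. The amount that would arrive is $q^{r_i(v)}$.

The set in (4) shrinks as $\theta$ grows and is empty for $\theta=T$. Moreover, $d_i(s)=r_i(t)=0$ and $d_k(t)\ge T$. Hence, for $0\le\theta<T$,
$$y(v,\theta)\ge y(v,\theta+1),\qquad y(v,T)=0,\qquad y(s,\theta)=0,\qquad y(t,\theta)=1.\tag{5}$$
The *profit* of entering the arc $e=(v,w)\in E$ at time $\theta$ is
$$p_{e,\theta}:=\gamma_e\,y(w,\theta+\tau_e)-y(v,\theta).$$

**Lemma 3.** *If $p_{e,\theta}>0$, then $f_{e,\theta}=u_e$. If $p_{e,\theta}<0$, then $f_{e,\theta}=0$.*

*Proof.* Let $a=(v,w)$ be an arc or a reverse arc, let $\eta=\xi+\tau_a$ with $\xi\in\mathbb Z$, and put $j:=j(w,\eta)$. We claim that
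$$a\in G_j\quad\Longrightarrow\quad y(v,\xi)\ge\gamma_a\,y(w,\eta).\tag{6}$$
This is clear if $y(w,\eta)=0$. Otherwise, let $i$ attain the maximum defining $y(w,\eta)$. Since $\eta<d_i(w)$, the index $i$ is inactive at $(w,\eta)$, so $j\le i$. Hence $r_j(w)\le r_i(w)$ and $\eta<T-r_j(w)$. As $j$ is inactive too, it follows that $\eta<d_j(w)$.

By (1) in $G_j$, the last two inequalities give $\xi<T-r_j(v)$ and $\xi<d_j(v)$. Thus $j$ takes part in the maximum defining $y(v,\xi)$, and
$$y(v,\xi)\ge q^{r_j(v)}\ge q^{\tau_a+r_j(w)}\ge q^{\tau_a+r_i(w)}=\gamma_a\,y(w,\eta).$$
This proves (6).

If $f_{e,\theta}<u_e$, then by Lemma 2 the premise of (6) holds for $a=e$ and $\xi=\theta$, so $p_{e,\theta}\le0$. If $f_{e,\theta}>0$, it holds for $a=\overleftarrow e$ and $\xi=\theta+\tau_e$, so $p_{e,\theta}\ge0$. □

**Theorem 1.** *For proportional losses with $c\le0$, Algorithm 1 stops after at most $T$ iterations and returns a generalized maximum flow over time. This flow uses no holdover.*

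*Proof.* Only optimality remains to be shown. Let $g$ be any generalized flow over time, possibly with holdover. Collecting the terms that contain each price gives
$$\sum_{e,\theta}p_{e,\theta}\,g_{e,\theta}=\sum_{v\in V}\sum_{\theta=0}^{T-1}y(v,\theta)\,b_g(v,\theta).\tag{7}$$
By (5), the source contributes $0$ to the right-hand side and the sink contributes $|g|$. By summation by parts and (5), an intermediate node $v$ contributes
$$\sum_{\theta=0}^{T-1}\bigl(y(v,\theta)-y(v,\theta+1)\bigr)\,h_g(v,\theta)\ \ge\ 0,$$
with equality if $g$ has no holdover. Lemma 3 gives $p_{e,\theta}\,g_{e,\theta}\le p_{e,\theta}\,f_{e,\theta}$ for all $e$ and $\theta$. Therefore
$$|g|\ \le\ \sum_{e,\theta}p_{e,\theta}\,g_{e,\theta}\ \le\ \sum_{e,\theta}p_{e,\theta}\,f_{e,\theta}\ =\ |f|,\tag{8}$$
and $f$ is a maximum flow. □

### 3.2 Stopping Early Gives an FPTAS

Let $f^K$ be defined by (3) with the sum restricted to $i<K$. Let $u_{\max}$ and $u_{\min}$ be the largest and the smallest positive capacity, and put $U:=u_{\max}/u_{\min}$. (The analysis in [7] normalizes $u_{\min}$ to $1$.) Logarithms are to base $2$.

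**Theorem 2.** *Let $c<0$ and $\varepsilon>0$, and let $OPT$ be the maximum value. For every $K\in\mathbb N_0$, the flow $f^K$ is feasible, and the following hold.*

1. *If $K\ge\frac1{|c|}\log\frac{mU}{\varepsilon}$, then $|f^K|\ge(1-\varepsilon)\,OPT$.*
2. *If the first $K$ iterations include all those with $L_i\le\frac1{|c|}\log\frac{m\,u_{\max}T}{\varepsilon}$, then $|f^K|\ge OPT-\varepsilon$.*

*Proof.* Lemma 2 and its proof hold for $f^K$ with $\min\{j,K\}$ in place of $j$, so $f^K$ is feasible. We may assume $K<k$, since otherwise $f^K=f$.

Let $\alpha_i\ge0$ be the net outflow of $x'_i$ at $s$. The rescaling in Section 2 shows that $|x'_i|=q^{L_i}\alpha_i$. Hence iteration $i$ contributes $\alpha_iq^{L_i}(T-L_i)$ to $|f|=OPT$. The $\alpha_i$ add up to the outflow of $x_k$ at $s$, which is at most $m\,u_{\max}$. Thus
$$OPT-|f^K|\le m\,u_{\max}\,q^{L_K}(T-L_K).$$
This gives the second statement.

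In the first iteration, $u_{\min}$ units can be sent into any shortest path, because no gain in $G_0$ exceeds $1$. So $OPT\ge u_{\min}\,q^{L_0}(T-L_0)$. Since $L_K\ge L_0+K$, we obtain $OPT-|f^K|\le mUq^K\,OPT$, which gives the first statement. □

An iteration takes two shortest path computations and one ordinary maximum flow computation. The flow $f^K$ is represented by the static flows and labels of its iterations. For fixed $c<0$, with arithmetic on real numbers counted at unit cost, this is an FPTAS with $O(\log(mU/\varepsilon))$ iterations.

### 3.3 Uniqueness of the Arrival Pattern

Equality in (8) determines a maximum flow wherever the profit is nonzero. In the absence of holdover, this is enough to determine its arrivals.

**Theorem 3.** *For proportional losses with $c<0$, all generalized maximum flows over time without holdover have the same arrival pattern.*

*Proof.* Let $g$ be such a flow. Equality holds in (8), so $g_{e,\theta}=f_{e,\theta}$ whenever $p_{e,\theta}\ne0$. Fix $\xi\in\{0,\dots,T-1\}$ and define new prices by
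$$y'(v,\theta):=\begin{cases}y(v,\theta)&\text{if } q^\theta y(v,\theta)=q^\xi,\\ 0&\text{otherwise.}\end{cases}$$
Let $p'$ be the corresponding profits. If $p_{e,\theta}=0$ for $e=(v,w)$, then $q^{\theta+\tau_e}y(w,\theta+\tau_e)=q^\theta y(v,\theta)$. These two prices are then both kept or both set to zero, so $p'_{e,\theta}=0$. It follows that
$$\sum_{e,\theta} p'_{e,\theta}\,g_{e,\theta}=\sum_{e,\theta} p'_{e,\theta}\,f_{e,\theta}.$$

Apply the identity (7), which holds for arbitrary prices, to both sides. Neither flow has holdover, so only the sink contributes. As $q<1$, its price is $1$ at time $\xi$ and $0$ at all other times. Hence $b_g(t,\xi)=b_f(t,\xi)$. □

The model in which waiting also causes losses reduces to this case.

**Theorem 4.** *Let $c<0$, and suppose that flow stored at an intermediate node is multiplied by $2^c$ in each time step. Then all generalized maximum flows over time have the same arrival pattern.*

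*Proof.* Attach to each intermediate node a loop with transit time $1$, gain $q$, and capacity $mTu_{\max}$, an amount that no stock can exceed. Flows with lossy storage are exactly the flows without holdover in the enlarged network. That network has proportional losses, so by Theorem 1 the best of these flows are maximum flows in it. Theorem 3 now applies. □

## 4 Conclusion

For proportional losses, the distance labels of the successive shortest path algorithm describe both a generalized maximum flow over time and a certificate of its optimality. The proof rests on the fact that the single label $r_i(v)$ measures both the time needed to reach the sink and the loss on the way. With general losses these two quantities separate, and the problem is NP-hard [1]. Algorithm 1 is only pseudo-polynomial, and our argument does not decide whether the exact optimal value for proportional losses can be computed in polynomial time.

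## References

[1] S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang. Generalized flows over time: Complexity, structure and algorithm. arXiv:2611.02481, 2026.

[2] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[3] D. Frascaria and N. Olver. Algorithms for flows over time with scheduling costs. *Mathematical Programming*, 192:177–206, 2022. arXiv:1912.00082.

[4] A. V. Goldberg, S. A. Plotkin, and É. Tardos. Combinatorial algorithms for the generalized circulation problem. *Mathematics of Operations Research*, 16:351–379, 1991.

[5] M. Gondran and M. Minoux. *Graphs and Algorithms.* Wiley, 1984.

[6] M. Groß. *Approximation Algorithms for Complex Network Flow over Time Problems.* PhD thesis, TU Berlin, 2014.

[7] M. Groß and M. Skutella. Generalized maximum flows over time. In *Approximation and Online Algorithms (WAOA 2011)*. Springer, 2012. Theorem numbers refer to the full version, a MATHEON preprint.

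[8] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21:517–527, 1973.

[9] K. Onaga. Dynamic programming of optimum flows in lossy communication nets. *IEEE Transactions on Circuit Theory*, 13:282–287, 1966.

[10] K. Onaga. Optimal flows in general communication networks. *Journal of the Franklin Institute*, 283:308–327, 1967.

[11] M. Skutella. An introduction to network flows over time. In *Research Trends in Combinatorial Optimization*, pages 451–482. Springer, 2009.

[12] K. Truemper. On max flows with gains and pure min-cost flows. *SIAM Journal on Applied Mathematics*, 32:450–456, 1977.

[13] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.
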